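# Quantile Bandits with Bounded Memory: Identification Is Easier than Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many observations must be stored to estimate a quantile, and to identify the $m$ arms with the largest $\tau$-quantiles within a fixed budget. Consider estimators that store $s\ge3$ of $n$ i.i.d. observations and access them by comparisons. We prove that their optimal probability of missing the quantile level by $\varepsilon$ is $\exp(-\Theta(\varepsilon s^2n/\log^2n))$ as $n\to\infty$, with universal constants. No fixed memory therefore gives exponential concentration, even for exponential rewards. Identification escapes this barrier. We give a comparison-based policy that stores $O(1)$ rewards per arm, does not know the gaps, and errs with probability at most $4K\exp(-cN/(H\log K))$ for arbitrary continuous rewards. Here $K$ is the number of arms, $N$ the budget and $H$ the gap complexity.

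## 1 Introduction

In fixed-budget best arms identification, an agent pulls $K$ arms a total of $N$ times and then recommends $m$ of them. Zhang and Ong (2021) rank the arms by a quantile. They prove exponential concentration of the empirical quantile under a non-decreasing hazard rate (IHR), and deduce an exponential error bound for their policy Q-SAR.

Q-SAR stores every reward, so it needs $O(N+K)$ space, whereas a mean-based policy needs $O(K)$. Zhang and Ong suggest online quantile estimators as a remedy and leave the analysis open. The issue is whether the exponential rate, their main gain over earlier work, survives with bounded memory.

We settle this for procedures that access rewards by comparisons. This is the standard model for quantile summaries, and the natural one for ordinal rewards. Our **contributions** are:

**(i)** A non-asymptotic lower bound: with probability $\exp(-O(s^2n/\log^2n))$, a procedure with memory $s$ ends up holding only extreme order statistics.

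**(ii)** A matching estimator, which determines the order of the optimal error exponent in $n$, $s$ and $\varepsilon$.

**(iii)** A proof that Q-SAR loses its exponential rate when it is run with such estimators.

**(iv)** A policy, Q-Vote, that restores the rate with $O(K)$ stored rewards and without the IHR assumption.

## 2 Concentration Inequalities

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences. Proofs for this section are in Appendix A.

### 2.1 Problem Setting

Let $X_1,\dots,X_n$ be i.i.d. with continuous c.d.f. $F$ and $\tau$-quantile $Q^\tau$.

**Definition 1 (Estimator with memory $s$).** The estimator stores at most $s$ observations between arrivals. It learns how each new observation compares with the stored ones, and then decides which to keep. At the end it returns a stored observation $\hat Q$. It may know $n$, randomise, and remember all comparison outcomes.

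The law of $F(\hat Q)$ does not depend on $F$, so we may take the observations to be uniform on $[0,1]$. Define
$$p(n,s,\varepsilon)=\inf\ \mathbb P\big(|F(\hat Q)-\tau|>\varepsilon\big),$$
where the infimum is over estimators with memory $s$.

### 2.2 Order Statistics

**Theorem 1 (Only extremes survive).** Let $n\ge C$ and $1\le s\le c\log n/\log\log n$, and consider any estimator with memory $s$. With probability at least
$$\exp(-Cs^2n/\log^2n),$$
every observation stored at the end is among the $2n/\log^3n$ smallest or the $2n/\log^3n$ largest.

### 2.3 Quantiles

**Theorem 2 (Optimal concentration with bounded memory).** Fix $\tau\in(0,1)$, $0<\varepsilon\le\min(\tau,1-\tau)/2$ and $s\ge3$. For all sufficiently large $n$,
$$\exp\Big(-\frac{C\varepsilon s^2n}{\log^2n}\Big)\le p(n,s,\varepsilon)\le\exp\Big(-\frac{c\,\varepsilon s^2n}{\log^2n}\Big).$$

The exponent is quadratic in the memory. It is also linear in $\varepsilon$, unlike the exponent of order $n\varepsilon^2$ for the sample median.

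For the standard exponential law, $|\hat Q-Q^\tau|\ge|F(\hat Q)-\tau|$. So the lower bound also holds for deviations in value under the assumptions of Zhang and Ong.

**Comparison to related work:** Munro and Paterson (1980) introduced selection with limited storage. Greenwald and Khanna (2001) achieve rank error $\varepsilon n$ with $O(\varepsilon^{-1}\log(\varepsilon n))$ items. The lower bounds of Karnin, Lang and Liberty (2016) and Cormode and Veselý (2020) concern adversarial streams. One bad order has probability $1/n!$ under i.i.d. sampling, so these bounds do not exclude exponential concentration.

For random order, Guha and McGregor (2009), McGregor and Valiant (2012) and Qiao and Zhang (2025) obtain small typical errors with little memory. They do not determine the large deviations.

The scale $n/\log^2n$ is known from infinite-armed bandits. Grossman and Moshkovitz (2016) proposed tests with slowly moving thresholds, and Gong and Sellke (2023) proved the sharp rate in terms of the Fisher distance. We use both ideas. Their arms are independent and are sampled one at a time. Here each observation tests all $s$ stored points, and evidence passes from discarded points to new ones by transitivity, so their lower bound does not apply.

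## 3 Roadmap for Concentration Proofs

**Lower bound.** We tilt the law of the stream using nested *periods*. Each period owns a zone at the right end of its range and slowly shrinks that zone's probability. Shorter periods run in the rest of the range.

If the estimator stops holding a point of the zone, the period ends. Otherwise the zone eventually shrinks to almost nothing. Each layer of nesting thus occupies a memory slot, and the depth is at most $s+1$. Moving a zone at Fisher speed $1/D$ per unit of log-time costs about $D^{-2}$ per observation. By Cauchy–Schwarz, all layers fit into log-time of order $D\sqrt s$. The total cost per observation is $s/D^2\asymp s^2/\log^2n$.

**Upper bound.** We test one candidate against moving thresholds, while the remaining memory searches for a replacement. A restart requires both the test and the search to fail. These events are conditionally independent, so their exponents add. Iterating produces the factor $s^2$.

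## 4 Quantile Bandits Policy: Q-Vote

There are $K\ge2$ arms with continuous c.d.f.s $F_i$. Let $\mathcal S^*$ be the set of the $m<K$ arms with the largest $\tau$-quantiles. Let $e_N$ be the probability of recommending a different set. Proofs for this section are in Appendix B.

**Corollary 1 (Plug-in estimation fails).** Take two exponential arms with different means, and $m=1$. Run Q-SAR with the empirical quantile replaced by any consistent estimator with fixed memory $s$. Then $e_N\ge\exp(-Cs^2N/\log^2N)$ for large $N$.

Q-Vote lets many epochs vote. Long epochs are needed to resolve small gaps, but by Theorem 2 they fail too often for their length. The policy detects these failures and shortens its epochs when they accumulate.

**Reduction to medians.** Replace each reward by a dummy below all rewards with probability $(1-\tau)/2$, and by a dummy above all rewards with probability $\tau/2$. Order the dummies by independent uniform keys. At real points the c.d.f. becomes $\frac12+\frac12(F_i-\tau)$, so we describe the policy for $\tau=1/2$.

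**Zooms.** A zoom keeps a grid of stored rewards from one arm. Each grid point has a *label*, which estimates its c.d.f. value. The initial grid is $\{-\infty,+\infty\}$, with labels $0$ and $1$.

The zoom has a size $B$. It follows nested intervals $[0,1]=I_0\supset I_1\supset\cdots$ of lengths $\delta_t=(2/3)^t$, where $I_{t+1}$ may be chosen after stage $t$. A *run* has one stage for each $t$ with $\delta_t\ge B^{-1/2}$. With $n_t=\lfloor B\sqrt{\delta_t}/12\rfloor$ and $h_t=\lfloor n_t\delta_t/4\rfloor$, stage $t$ is as follows.

1. Let $a<b$ be the grid points whose labels $\lambda_a,\lambda_b$ most tightly enclose $I_t$.
2. Pull $n_t$ times. On the first $h_t$ rewards in $(a,b)$, run the estimators of Theorem 2 for the levels $1/50,\dots,49/50$, with $s=3$ and $\varepsilon=1/200$.
3. Pull $n_t$ more times. Label each of the 49 outputs $y$ by $\lambda_a+(\lambda_b-\lambda_a)\hat f(y)$. Here $\hat f$ is the empirical c.d.f. of the first $h_t$ new rewards in $(a,b)$.
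4. The new grid consists of $a$, $b$ and these outputs.

The stage *fails* if a batch has fewer than $h_t$ rewards in $(a,b)$, or if adjacent labels differ by more than $\delta_t/10$. It is *coarse* if $\delta_t>\log^{-4}B$, and *fine* otherwise. A run uses at most $B$ pulls. We only use $B\ge2^{j_0}$, for a large universal $j_0$.

**Passes and tests.** Suppose $k$ arms are active and $r$ of them remain to be accepted. A *pass* advances two zooms per arm in lockstep, following $I_t$ and $1-I_t$. After a coarse failure, that zoom alone *restarts* with a new run and catches up. After a fine failure, the pass ends with the grids of the previous stage.

To *test* a level $u\in I_t$, take from the two grids of arm $i$ the points $U_i$ and $L_i$ with labels nearest to $u$ and $1-u$. Arm $i$ gets the verdict "accept" if $L_i>U_j$ for at least $k-r$ arms $j$. It gets the verdict "reject" if $U_i<L_j$ for at least $r$ arms $j$.

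**Epochs.** An epoch has two passes.

- The first pass tests the midpoint of $I_t$ at each stage. If at least $\lceil k/2\rceil$ arms get a verdict, $I_{t+1}$ is the upper two thirds of $I_t$. Otherwise it is the lower two thirds. Write the last tested level as $\frac12+\hat\Delta$.
- The second pass follows intervals containing $\frac12+\hat\Delta/2$ and tests this level at its end. These verdicts are the epoch's votes.

> **Algorithm 1: Q-Vote.** Run $\lceil\log_2K\rceil$ phases, each with budget $P=\lfloor N/\lceil\log_2K\rceil\rfloor$. Stop once the recommendation is determined. In each phase:
>
> 1. Set $j=J$, the largest integer with $2^J\le P/(100k)$.
> 2. Run epochs of size $B=2^j$, charging $B$ pulls whenever a run starts. Each finished epoch votes with weight $B$.
> 3. After $\lceil P/(20j^22^j)\rceil$ coarse failures at the current size, abandon the epoch and decrease $j$ by one.
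> 4. When the next run cannot be paid for, or $j<j_0$, carry out every verdict that has more than half of the finished weight.
>
> If the outcome is not a set of $m$ arms, recommend any such set.

### 4.1 Theoretical Analysis

For the original arms, define the gap of $i\in\mathcal S^*$ by
$$\Delta_i=\sup\{\eta:\ \text{some }x\text{ has }F_i(x)\le\tau-\eta\text{ and }F_j(x)\ge\tau+\eta\text{ for all }j\notin\mathcal S^*\}.$$
For $i\notin\mathcal S^*$, require instead $F_i(x)\ge\tau+\eta$ and $F_j(x)\le\tau-\eta$ for all $j\in\mathcal S^*$. Assume the gaps are positive, sort them as $\Delta_{(1)}\le\dots\le\Delta_{(K)}$, and put $H=\max_j j/\Delta_{(j)}^2$.

**Theorem 3 (Q-Vote probability of error).** Q-Vote accesses rewards only by comparisons. It stores $O(K)$ rewards and $O(K)$ numbers of $O(\log^2N)$ bits. For every budget $N$,
$$e_N\le4K\exp\Big(-\frac{cN}{H\log K}\Big).$$

*Sketch of Proof.* Let $\Delta$ be the median separation among the active arms. A finished epoch of size $B$ is wrong with probability at most $Cke^{-cB\Delta^2}$. Driving $B$ below $\log(2k)/\Delta^2$ takes so many restarts that it has probability $e^{-cP\Delta^2/k}$. Above that size, the weighted majority has the same exponent and removes half of the arms. ∎

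**Comparison to related work:** Suppose the hazard rates are at least $L$. Let $g_i$ be the gaps in quantile value, and put $\bar\tau=\min(\tau,1-\tau)$. For $\eta\le\bar\tau/2$, integrating the hazard rate gives
$$Q^{\tau+\eta}-Q^\tau\le\frac{2\eta}{L(1-\tau)},\qquad Q^\tau-Q^{\tau-\eta}\le\frac{\eta}{L(1-\tau)}.$$
Hence $\Delta_i\ge\min\{\bar\tau/2,\ L(1-\tau)g_i/3\}$, and $H\le\max\{4K/\bar\tau^2,H^\tau\}$, where $H^\tau$ is the complexity of Zhang and Ong. Whenever $H^\tau\ge4K/\bar\tau^2$, Theorem 3 recovers their full-memory exponent up to a universal constant.

Gaps measured in level follow Szörényi et al. (2015), Nikolakakis et al. (2021) and Howard and Ramdas (2022), whose policies use empirical quantiles. Our phases follow Bubeck, Wang and Viswanathan (2013) and Karnin, Koren and Somekh (2013). Tracking relative ranks inside a shrinking bracket is an idea from the random-order papers cited in Section 2.

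Lau and Scarlett (2025) use threshold queries, at fixed confidence and with a known range for the quantiles. Assadi and Wang (2020) limit the number of stored arms, which is a different resource. The general conversion from fixed confidence to fixed budget by Balagopalan et al. (2026) loses logarithmic factors, whereas our exponent is linear in $N$.

## 5 Conclusion and Discussion

With bounded memory and comparisons, a quantile cannot be estimated at an exponential rate, yet the best arms can be identified at one.

Theorems 1 and 2 do not cover estimators that do arithmetic on rewards, such as stochastic approximation. The constants in Q-Vote are large, and we make no claim about its practical performance. The exact constant in Theorem 2 remains open.

## A Concentration Inequality Proofs

Write $\ell=\log n$.

### A.1 Proof of Theorem 1

By conditioning on its random bits, assume the estimator is deterministic. Call a rank order of the observations *bad* if the conclusion of the theorem holds for it. Put
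$$b=\frac n{\ell^3},\qquad \Lambda=\lceil5\log_4\ell\rceil,\qquad D=\frac{\log_8n}{8\sqrt{s+1}},\qquad T(k,d)=\lceil2d\sqrt k\rceil+k(2\Lambda+3).$$

**Step 1: periods.** A period has parameters $(k,d)$. Unless closed early, it runs through the phases $i=\lceil2d\rceil,\dots,-\Lambda$ in decreasing order. Phase $i$ lasts $8^{T(k,d)-i}$ steps and has angle
$$\theta_i=\min(\pi/2,\varphi_i/d),\qquad \varphi_i=i\ \ (i\ge1),\qquad\varphi_i=2^{i-1}\ \ (i\le0).$$
The first phase has angle $\pi/2$ and, for $k\ge1$, lasts at least $8^{2\Lambda}$ steps. The whole period lasts at most $8^{T(k,d)+\Lambda+1}$ steps. *Top* periods have parameters $(s+1,D)$. By the assumption on $s$, they last at most $\sqrt n$ steps.

During a phase with $\theta_i<\pi/2$, the period runs successive *children* with parameters $(k-1,d\cos\theta_i)$. In such a phase $i\le d\theta_i\le2d\sin\theta_i$. Since $\sqrt{k-1}\cos\theta+\sin\theta\le\sqrt k$,
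$$T(k-1,d\cos\theta_i)+i\le T(k,d)-2\Lambda-2.$$
Consequently,
$$\text{a child lasts at most }8^{-\Lambda}\text{ times the previous phase of its parent.}\tag{1}$$

**Step 2: the tilted stream.** The open periods form a chain, and each has a *zone*. A new observation descends the chain from the top. At each period it enters the zone with probability $\sin^2\theta$, where $\theta$ is the current angle, and otherwise passes to the child. It also gets an independent uniform *mark* in $[0,1)$.

There are two further locations, LOW and HIGH. Comparisons are answered by the order
$$\text{LOW}<\text{zone of the deepest period}<\dots<\text{zone of the top period}<\text{HIGH},$$
and by marks within a zone. A new observation almost surely ties with no other.

To *abort* a period, close it and its open descendants. Then move to LOW every observation that entered its zone or the zone of any descendant, open or closed.

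Start with one top period. After each step, once the estimator has updated its memory, apply these rules in order.

1. Suppose some open period has finished its first phase and has no stored observation in its zone. Take the outermost one, abort its open child if any, and close it. Call this a *release*.
2. Suppose a phase of some open period has just ended. Take the outermost one and abort its open child if any. If this was its last phase, *collapse* it: close it and move its zone's observations to its parent's zone with mark $0$. For a top period, move them to HIGH.
3. If no period is open, open a top period. If the deepest open period has angle below $\pi/2$, open a child.

After step $n$, abort the top period instead.

Stored observations always lie in LOW, HIGH or open zones. When a child is opened, all its ancestors are past their first phase. By rule 1, each of their zones holds a stored observation. So the chain has length at most $s+1$, and $k\ge1$ throughout.

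The *schedule* of all periods and phases is determined by the times and depths of the releases. Released periods of equal depth are disjoint and last at least $\ell^{15}$ steps. There are therefore at most $n/\ell^{14}$ releases, and at most $e^{b/10}$ schedules. Fix a schedule $\sigma$ of probability at least $e^{-b/10}$.

**Step 3: values.** Under $\sigma$, let $\bar\theta$ be a period's angle at its last step. Give each period a width $W$, with $W=1$ for top periods. Its children have width $W\cos^2\bar\theta$, and its *cell* is $[W\cos^2\bar\theta,W)$.

The *value* of an observation in a zone is the point of that cell whose relative position is the mark. LOW and HIGH have values $0$ and $1$. Let $u_t$ be the value of observation $t$ on arrival. Each answer agrees with the values at the time it is given.

Moves preserve this agreement in the weak sense. Indeed, aborting or collapsing a period applies one non-decreasing map to the values of all observations that arrived during it. An abort sends $[0,W)$ to $0$, and a collapse sends the cell to $W$. Any earlier observation compared with one of these was stored when the period opened. Its value is $0$ or at least $W$, and both maps fix such values.

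The answers are also consistent with some total order, because each arrival is inserted into the order of the stored observations. Sort by final value and break ties by this total order. The resulting rank order $\pi$ reproduces every answer.

Call an observation *exceptional* if it was ever moved. On the other observations, $\pi$ agrees with the order of the $u_t$. The observations stored at the end have value $0$ or $1$, and almost surely only exceptional observations have these values. Hence $\pi$ is bad if at most $2b$ observations are exceptional.

**Step 4: exceptional observations.** Each phase aborts at most one child. By (1), aborts move at most $(s+1)n8^{-\Lambda}+\sqrt n\le b$ observations.

Let $\mathbb P_\sigma$ be the product law that draws zones and marks with the angles prescribed by $\sigma$. The angles at a step depend only on the earlier schedule. So, under $\mathbb P_\sigma$, the event that the rules generate $\sigma$ still has probability at least $e^{-b/10}$.

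An observation reaches a period $(k,d)$ with probability $(d/D)^2$. In phase $i$ it enters the zone with probability at most $(\varphi_i/D)^2\le4^{i-1}$. Summing over phases, the expected number entering a period that collapses is at most $4^{-\Lambda}$ times its length.

The total expectation is at most $(s+1)n/\ell^5\le b/6$. By Chernoff's bound, the total exceeds $b$ with probability at most $2^{-b}$. Let $E$ be the event that $\sigma$ is generated with at most $2b$ exceptional observations. Then $\mathbb P_\sigma(E)\ge e^{-b}$.

**Step 5: change of measure.** Given $\sigma$, the value $u_t$ determines the zone and the mark, so we regard $E$ as a subset of $[0,1]^n$. Let $g_t$ be the density of $u_t$ under $\mathbb P_\sigma$.

Number the periods open at step $t$ from the top. Then $\int g_t^2=\Psi_1$, where
$$\Psi_j=\frac{\sin^4\theta}{\sin^2\bar\theta}+\frac{\cos^4\theta}{\cos^2\bar\theta}\,\Psi_{j+1}.$$
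The angles are those of period $j$, and the second term is absent for the deepest period. Since $\bar\theta\le\theta$,
$$\Psi_j-1\le\chi_j+\cos^2\theta\,(\Psi_{j+1}-1),\qquad \chi_j=\frac{(\sin^2\theta-\sin^2\bar\theta)^2}{\sin^2\bar\theta\cos^2\bar\theta},$$
with $\chi_j=0$ if $\theta=\bar\theta$. Hence $\int g_t^2-1\le\sum_j(d_j/D)^2\chi_j$.

Suppose step $t$ lies $q$ phases before the last phase that period $j$ reaches. Then $\theta-\bar\theta\le q/d_j$ and $\sin\theta/\sin\bar\theta\le2^q$, so
$$\chi_j\le(\theta-\bar\theta)^2\Big[\Big(1+\frac{\sin\theta}{\sin\bar\theta}\Big)^2+4\Big]\le\frac{8q^24^q}{d_j^2}.$$
For $q\ge1$, this phase takes at most a fraction $8^{1-q}$ of the period. Summing over phases, periods and depths gives
$$\sum_t\Big(\int g_t^2-1\Big)\le\frac{C(s+1)n}{D^2}\le\frac{Cs^2n}{\ell^2}.$$
By Cauchy–Schwarz,
$$\operatorname{Leb}(E)\ge\frac{\mathbb P_\sigma(E)^2}{\prod_t\int g_t^2}\ge e^{-Cs^2n/\ell^2}.$$

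For almost every $u\in E$, the order of $u$ agrees with a bad order after deleting at most $2b$ indices. Each bad order is related in this way to at most $n^{4b}=e^{4n/\ell^2}$ orders. So the fraction of bad orders is at least $e^{-4n/\ell^2}\operatorname{Leb}(E)$. ∎

### A.2 Proof of Theorem 2

**Lower bound.** Condition on which observations fall in $I=(\tau-2\varepsilon,\tau+2\varepsilon)$, and on the values of the others. With probability tending to one, the number $n'$ inside $I$ lies in $[3\varepsilon n,5\varepsilon n]$. On these observations the estimator acts as a procedure with memory $s$, so Theorem 1 applies.

With probability tending to one, the $2n'/\log^3n'$ most extreme of them on each side lie outside $[\tau-\varepsilon,\tau+\varepsilon]$. Order statistics are independent of ranks, so the two probabilities multiply. This proves the lower bound.

**Upper bound.** To *measure* a stored point $y$ is to compute the fraction of a fresh batch below it. The *depth* of $y$ is $\min(y,1-y)$. All parameters other than $n$ are fixed.

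A *search for $[a,b]$ with rate $\gamma$* is a sequence of procedures, indexed by $n$, that stop and return a stored point. Let $T$ be the number of observations read, with $T=\infty$ if the output is outside $[a,b]$. We require
$$\mathbb P(T>t)\le\exp\big(-(\gamma t-o(n))/\ell^2\big)\quad\text{uniformly in }t\le n.\tag{2}$$

Two of our searches repeat independent attempts until one succeeds. Let $S$ be the length of an attempt, and suppose
$$\mathbb E\big[e^{\gamma S/\ell^2};\ \text{the attempt fails}\big]\le1/2.\tag{3}$$
Then the total length $S'$ of the failed attempts satisfies $\mathbb Ee^{\gamma S'/\ell^2}\le2$. So (2) holds provided that $S=o(n)$ and that an attempt returns a wrong point with probability $e^{-\omega(n/\ell^2)}$.

**Lemma 1.** There is a search for $[1/40,39/40]$ with memory $1$ and a universal rate $\gamma_0>0$.

*Proof.* We use the moving thresholds of Grossman–Moshkovitz and Gong–Sellke. Let $h_j=2^j\lceil C_0\ell^2\rceil$, and let $J\le2\ell$ be maximal with $h_J\le n/\ell$. An attempt stores the next observation and measures it on batches of sizes $h_0,\dots,h_J$. It fails at batch $j$ if the measured depth is below $\frac1{10}(1-\frac j{2J})$.

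Failure at batch $0$ has probability at most $1/4$ for large $n$. Failure at $j\ge1$ requires consecutive measurements to differ by $1/(20J)$. By Hoeffding's inequality, this has probability at most $4e^{-cC_02^j}$.

A failure at batch $j$ has $S\le2h_j$. Taking $C_0$ large and then $\gamma_0$ small gives (3). A wrong output requires the last measurement to err by $1/40$, which has probability $e^{-\Omega(n/\ell)}$. ∎

**Lemma 2 (Bisection).** Suppose there is a search for $[x,1-x]$, $x>0$, with rate $\gamma$ and memory $s$. For any $[a,b]\subseteq[0,1]$ and $0<w<b-a$, there is a search for $[a,b]$ with rate $w\gamma$ and memory $s+2$.

*Proof.* Fix $\delta>0$ with $b-a-4\delta>w$. Keep a bracket, initially $(0,1)$. Run the given search on the observations in the bracket, and measure its output on $\lceil n/\ell\rceil$ observations. Return the output if the measurement lies in $[a+\delta,b-\delta]$. Otherwise make it the left end of the bracket if the measurement is too low, or the right end if too high, and repeat.

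A measurement errs by more than $\delta$ with probability $e^{-\Omega(n/\ell)}$. Without such errors, the returned point is correct and the bracket contains $(a+2\delta,b-2\delta)$. Each correct call shrinks the bracket by a factor $1-x$, so at most $R=O(1)$ correct calls are needed.

Fewer than $wt$ of $t$ arrivals fall in the bracket with probability $e^{-\Omega(t)}$. So each call, timed in arrivals, conditionally satisfies (2) with rate $w\gamma$. A union bound over the at most $(n+1)^R$ ways of splitting the time among the calls completes the proof. ∎

**Lemma 3 (Amplification).** Let $0<x\le1/40$ and $0<\alpha\le1/2$. Suppose there is a search for $[x,1-x]$ with rate $\gamma$ and memory $s$. Then there is a search for $[x/8,1-x/8]$ with memory $s+1$ and any rate below
$$\gamma'=\min\Big\{\frac\gamma{(1-\alpha)^2},\ (1-x)\gamma+\frac{c_0x}{\alpha^2}\Big\},$$
where $c_0>0$ is universal.

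*Proof.* Call the given search the *helper*. With index $h$ and $h$ observations, it fails with probability at most $\exp(-(\gamma-o(1))h/\log^2h)$. Let $h_j=2^j\lceil n^{1-\alpha}\rceil$, and let $J\le2\alpha\ell$ be maximal with $h_J\le n/\ell$.

An attempt starts with no candidate and has rounds $j=0,\dots,J$.

- Read $h_j$ observations. In round $0$, run the helper on them. In later rounds, measure the candidate on them. At the same time, run the helper on the first $\lfloor(1-x)h_j\rfloor$ that fall on the candidate's larger side, as judged by its previous measurement.
- Read $\lceil h_j/\sqrt\ell\rceil$ more observations and measure the helper's output, if any. If its measured depth is at least $0.8x$, it becomes the candidate.
- If no point was installed, the attempt fails unless there is a candidate with measured depth at least $\frac x2(1-\frac j{2J})$.

After round $J$, return the candidate. It is wrong only if a measurement in that round errs by $x/8$, which has probability $e^{-\Omega(n/\ell^{3/2})}$.

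We bound the probability of failing in round $j$. Let $v=\lceil\frac12\log_2\ell\rceil$. Some measurement in the rounds $(j-v,j]$ errs by more than $x/20$ with probability $e^{-\Omega(h_j/\ell)}$. This is negligible, so assume it does not happen.

Failure in round $0$ then requires the helper to fail. This has probability at most $\exp(-(\gamma-o(1))h_0/((1-\alpha)\ell)^2)$, and $S=(1+o(1))h_0$.

If the attempt fails in round $j\ge1$, its candidate $y$ has depth below $0.55x$. A point installed after round $j-v$ would have depth at least $0.75x$. So $j\ge v$, and $y$ has been the candidate since round $j-v$. Two things follow.

(a) The measurements of $y$ in rounds $j-1$ and $j$ differ by at least $x/(4J)$.

(b) In each of the rounds $j-v+2,\dots,j$, the helper ran on the larger side, received all its observations, and failed. Indeed, a correct output has depth at least $x(1-x)\ge0.85x$ and would have been installed.

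Condition on the history through round $j-v$. Generate later observations from side indicators and independent uniform positions within the sides. Event (a) depends only on the indicators. Their variance is at most $x$, so Bernstein's inequality bounds its probability by $4\exp(-cxh_j/J^2)$.

The helper's failures depend only on the positions, and are independent across rounds. Their joint probability is at most $\exp(-((1-x)\gamma-o(1))\,2h_j/\ell^2)$. Also $S\le(2+o(1))h_j$.

Multiplying the two bounds, failure in round $j$ has probability at most $\exp(-(\gamma'-o(1))S/\ell^2)$, uniformly in $j$. Since $S\ge\sqrt n$, summing over $j$ gives (3) for every rate below $\gamma'$. ∎

To finish, put $k=\lfloor(s+9)/3\rfloor\ge4$, $x=1/(100k)$ and $c_1=\min(\gamma_0,c_0/20)$. We claim that for $4\le i\le k$ there is a search for $[x,1-x]$ with memory $3i-11$ and rate $\gamma_i=c_1xi^3$.

Lemma 1 gives the case $i=4$. For the inductive step, Lemma 3 with $\alpha=2/i$ has $\gamma'\ge(1+4/i)\gamma_i$. Lemma 2 then restores the target $[x,1-x]$, at any rate below $(1-2x)(1+4/i)\gamma_i$. This quantity exceeds $(1+1/i)^3\gamma_i=\gamma_{i+1}$, which proves the claim.

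Apply Lemma 2 once more, with $[\tau-\varepsilon,\tau+\varepsilon]$ and $w=\varepsilon$. The memory is $3k-9\le s$ and the rate is $c_1\varepsilon k^2/100$. Take $t=n$ in (2). For $s=3$, the estimator uses only $O(1)$ counters. ∎

## B Bandits Proofs

### B.1 Proof of Corollary 1

With two arms, Q-SAR pulls each arm $n\sim N/2$ times and compares the two estimates. Let $p$ be the bound of Theorem 1. The output is among the lowest extreme ranks with probability at least $p/2$, or else among the highest with probability at least $p/2$.

In the first case, condition on this event for the better arm. Its estimate tends to $0$ in probability, since ranks and order statistics are independent. In the second case, condition on the event for the worse arm, whose estimate tends to infinity. The other estimate is independent and consistent, so $e_N\ge p/4$ for large $N$. ∎

### B.2 Zooms and Epochs

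**Lemma 4 (Zoom).** Each run has a variable $Z$ and events $\Phi_t$ that depend only on its own randomness, and not on the intervals it follows. All its labels err by at most $Z$, and stage $t$ can fail only on $\Phi_t$. Moreover,
$$\mathbb P(Z>z)\le Ce^{-cBz^2},\qquad \mathbb P(\Phi_t)\le Ce^{-cB\delta_t^2}\ \ (t\text{ fine}),\qquad \mathbb P\Big(\bigcup_{t\text{ coarse}}\Phi_t\Big)\le e^{-cB/\log^8B}.$$

*Proof.* Generate each batch from two independent uniform sequences. A pull falls in $(a,b)$ when its entry in the first sequence is at most $F(b)-F(a)$. The second sequence gives the relative levels $f$ of the successive pulls in $(a,b)$.

Let $\xi_t$ be the Kolmogorov distance to the uniform law of the $h_t$ relative levels in step 3. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb P(\xi_t>\xi)\le2e^{-2h_t\xi^2}$, and $h_t\ge cB\delta_t^{3/2}$.

The previous stage succeeded, so $\delta_t\le\lambda_b-\lambda_a\le1.3\delta_t$. The error of a new label equals a convex combination of the errors at $a$ and $b$, plus $(\lambda_b-\lambda_a)(\hat f-f)$. So we may take $Z=2\sum_t\delta_t\xi_t$.

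If $Z>z$, then $\xi_t>cz\delta_t^{-7/8}$ for some $t$. For $Bz^2\ge1$ this gives
$$\mathbb P(Z>z)\le\sum_t2\exp(-cBz^2\delta_t^{-1/4})\le Ce^{-cBz^2}.$$
For smaller $z$ the bound is trivial.

Let $\Phi_t$ be the union of four events:

- $Z>\delta_t/4$;
- in one of the two batches, fewer than $h_t$ entries of the first sequence are at most $\delta_t/2$;
- one of the 49 estimators misses its relative level by more than $1/200$;
- $\xi_t>1/50$.

Outside $\Phi_t$, the bracket has mass at least $\delta_t/2$ and enough rewards arrive. Adjacent labels differ by at most $1.3\delta_t(0.03+0.04)<\delta_t/10$, so the stage succeeds. By Chernoff's bound and Theorem 2,
$$\mathbb P(\Phi_t)\le C\exp\big(-cB\min\{\delta_t^2,\ \delta_t^{3/2}/\log^2B\}\big).$$
The minimum is $\delta_t^2$ at fine stages. It is at least $\log^{-8}B$ at the $O(\log\log B)$ coarse stages. ∎

Now fix a phase, after the reduction to medians. Assume that all earlier decisions were correct and that $0<r<k$. For an active arm $i$, let $M_i$ be the supremum of the $\eta>0$ for which some $x$ satisfies one of the following:

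- $F_i(x)\le\frac12-\eta$, and $F_j(x)\ge\frac12+\eta$ for $k-r$ active arms $j$;
- $F_i(x)\ge\frac12+\eta$, and $F_j(x)\le\frac12-\eta$ for $r$ active arms $j$.

The first condition forces $i\in\mathcal S^*$, and the second forces $i\notin\mathcal S^*$. Also $M_i\ge\Delta_i/2$. Let $\Delta$ be the $\lceil k/2\rceil$-th largest $M_i$. Then $\Delta\ge\Delta_{(\lfloor k/2\rfloor+1)}/2$, so
$$\Delta^2/k\ge1/(8H).\tag{4}$$
Call an epoch *correct* if all its votes are right and every arm with $M_i\ge\Delta$ gets a vote.

**Lemma 5 (Epoch).** There are universal $C_2,c_2>0$ with the following property. If $B\ge C_2\log(2k)/\Delta^2$, then, given the past, an epoch finishes and is incorrect with probability at most $e^{-c_2B\Delta^2}$.

*Proof.* Consider a test of $u=\frac12+\eta$ in which all $F_i(U_i)$ and $F_i(L_i)$ are within $\rho$ of $u$ and $1-u$ respectively. It has two properties.

(a) An arm with $M_i>\eta+\rho$ gets its right verdict. Indeed, the point $x$ in the definition of $M_i$ separates the relevant grid points.

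(b) If $\eta>\rho$, every verdict is right and its arm has $M_i\ge\eta-\rho$. To see this, take $x=L_i$ for an acceptance and $x=U_i$ for a rejection.

Imagine the epoch run to completion. It has $4k$ zooms, and by Lemma 4 each needs a $q$-th run with probability at most $2^{1-q}$. So, except with probability $Cke^{-cB\Delta^2}\le e^{-c_2B\Delta^2}$, every run has $Z\le\Delta/10$ and no fine stage with $\delta_t>\Delta/15$ fails. On this event both passes complete a stage with $\delta_t\le\Delta/10$. A test at stage $t$ has $\rho=\delta_t/10+\Delta/10$.

In the first pass, choosing the upper part implies $\Delta\ge\eta-\rho$. This follows from (b), or is trivial if $\eta\le\rho$. Choosing the lower part implies $\Delta\le\eta+\rho$, by (a). The two parts extend $\delta_t/6$ beyond the midpoint, so $\frac12+\Delta$ stays within $\Delta/10$ of every $I_t$. Hence $|\hat\Delta-\Delta|\le\Delta/5$.

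The final test therefore has $\eta\in[0.4\Delta,0.6\Delta]$ and $\rho\le0.2\Delta$. By (a) and (b), the epoch is correct. ∎

### B.3 Proof of Theorem 3

Each arm has two zooms at a time, and each zoom holds $O(1)$ rewards and counters. Labels are rationals produced in $O(\log N)$ stages, so they need $O(\log^2N)$ bits. Votes need two counters per arm.

We show that, except with probability
$$2k\exp(-cP\Delta^2/k),\tag{5}$$
a phase makes only right decisions and removes at least $\lceil k/2\rceil$ arms.

Let $j^*$ be the least $j\ge j_0$ with $2^j\ge C_2\log(2k)/\Delta^2$. If $J<j^*$, then $P\Delta^2/k\le C\log(2k)$, and (5) is at least one for small $c$. So assume $J\ge j^*$.

**The size stays large.** At most $P/2^j$ runs start at size $2^j$. By Lemma 4, their coarse failures are contained in independent events of probability at most $p_j=e^{-c2^j/j^8}$. Leaving this size takes $f_j=\lceil P/(20j^22^j)\rceil$ failures. This has probability at most
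$$(20ej^2p_j)^{f_j}\le e^{-cP/j^{10}}.$$
Since $j^*\le C\log(2k/\Delta)$, we have $(j^*)^{10}\le Ck/\Delta^2$. So $j$ falls below $j^*$ with probability at most $e^{-cP\Delta^2/k}$.

**Most of the budget votes.** Suppose $j$ stays at least $j^*$. Runs with a coarse failure cost at most $\sum_jf_j2^j\le P/10+2^{J+1}$. The other runs of unfinished epochs cost at most $8k2^J$, and less than $2^J$ is unspent. These losses total at most $P/2$. Each finished epoch accounts for $4kB$ of the remainder, so the finished weight is at least $P/(8k)$.

**Most of the weight is correct.** Put $\mu=c_2\Delta^2/2$. For an epoch with $B\ge2^{j^*}$, let $Y$ indicate that it finishes and is incorrect. By Lemma 5, for $C_2$ large,
$$\mathbb E[e^{\mu BY}\mid\text{past}]\le1+e^{-\mu B}\le e^{\mu B/32}.$$
The sizes of all started epochs sum to at most $P/(4k)+2^{J+1}\le P/k$. Markov's inequality for the resulting supermartingale gives
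$$\mathbb P\Big(\sum BY\ge\frac P{16k}\Big)\le e^{-\mu P/(32k)}.$$

Outside these two exceptional events, correct epochs hold more than half of the finished weight. No wrong verdict then has a majority, and every arm with $M_i\ge\Delta$ is removed. This proves (5).

The active set at least halves in each successful phase, so $\lceil\log_2K\rceil$ phases suffice and the factors $2k$ sum to at most $4K$. By (4), $e_N\le4Ke^{-cP/H}$. Finally, $P\ge cN/\log K$ unless $P=0$, in which case the claimed bound is trivial. ∎
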